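# Balanced One-Way Averaging: Path Averaging Without the Return Trip

Claude

*Autonomous unpublished manuscript*

***Abstract*—One-Way Averaging was proposed by Bénézit, Blondel, Thiran, Tsitsiklis and Vetterli as a version of Path Averaging in which nothing travels back along a route. We show that, after a change in its splitting rule, it is as fast as Path Averaging up to a universal constant. This holds on every network of $n$ nodes, for routes of any length and errors $\varepsilon\le 1/(2n)$. Routes must be launched by Poisson clocks, executed one at a time, and balanced, for example equally likely in both directions. Under the same conditions, the original rule can be exponentially slower. We then let routes overlap in time. If the traffic at each node is bounded, and if packets follow fastest paths or nodes briefly hold what they receive, the same order of decay is guaranteed after an explicit start-up time. On grids, and on random geometric graphs whose radius is a large enough multiple of $\sqrt{\log n/n}$, this gives an asynchronous one-way algorithm that uses $O(n\log(n/\varepsilon))$ messages and $O(\mathrm{diameter}\cdot\log(n/\varepsilon))$ time.**

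## I. Introduction

In distributed averaging, each of $n$ nodes starts with a number $x_i(0)$, and all of them must approximate the mean $x_{ave}$ through local messages. The two main costs are the number of messages and the elapsed time.

On a square grid, averaging random pairs of neighbors takes order $n^2$ messages per digit of accuracy [1]. Geographic routing lowers this to $n^{3/2}$ [2]. Path Averaging, which averages all the nodes of a random route, lowers it to $n$ on the torus [3]. However, Path Averaging must send the result back along the route while the nodes wait, and its analysis assumes that only one packet is in the network at a time. Lifted Markov chains [4] run in roughly diameter time, but all nodes transmit in every round. A spanning tree is optimal in both costs, but it has to be built and maintained.

Bénézit et al. [5] introduced One-Way Averaging to remove the return trip and to let routes cross. It uses the sums and weights of Kempe et al. [6]. They proved convergence for a whole class of such algorithms, called Weighted Gossip, and left the speed open. Their simulations suggested that nothing is lost by removing the return trip.

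The asymptotic rate of Weighted Gossip has since been identified with a Lyapunov exponent [7]. It has also been bounded by the spectral radius of a second-moment operator, for independent [8] and Markovian [9] updates. Convergence under bounded delays is known as well [10]. These results do not say how the cost of One-Way Averaging grows with $n$. The explicit bounds of [11], [12] for general directed networks rely on weight estimates that are at least exponentially small in $n$. We know of no earlier comparison theorem between one-way and round-trip routes.

We study a variant, Balanced One-Way Averaging. A node with hop counter $h$ loads a fixed share of its content into the packet. It then keeps the fraction $2/(h+1)$ of the packet, where [5] keeps $1/h$. For balanced routes (Assumption 1), we prove the following.

- When routes are executed one at a time, the variant matches Path Averaging up to a universal constant, for errors at most $1/(2n)$ (Theorem 4.1).
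- When routes cross, under the traffic and delay conditions of Assumption 2, the same order of decay is guaranteed after a start-up time (Theorem 5.1). On geometric networks, messages and time are then both within a factor $O(\log(n/\varepsilon))$ of optimal (Theorem 6.1).
- The original rule can take exponential time on a tree where the variant takes polynomial time (Theorem 6.2).

Contracting the variance of a column of the matrix product is a known technique; see Frasca and Hendrickx [13] and Kim, Quattropani and Sau [14]. The new ingredients are the splitting rule, its comparison with full averaging, the bounds on small weights, and a causality argument for crossing routes.

Section II sets up the model and Section III describes the algorithm. Sections IV and V prove the two convergence theorems. Section VI treats the examples.

## II. Background on Path Averaging

A *route* $R=(v_H,\dots,v_1)$ is a sequence of $H=H_R\ge2$ distinct nodes, traveled from $v_H$ to $v_1$. The index $h=h_R(v)$ of a node on the route is its *hop counter*. Each route $R$ is launched at the times of an independent Poisson process of rate $\mu(R)\ge0$. The *load* is
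$$\rho=\max_v\sum_{R\ni v}\mu(R).$$

For a vector $f$, let $\mathcal V(f)$ be the sum of the squared deviations of its entries from their mean. Let $f_R$ be the restriction of $f$ to $R$. The *gap* is
$$\gamma=\min_{f\text{ nonconstant}}\frac{\sum_R\mu(R)\,\mathcal V(f_R)}{\mathcal V(f)}. \tag{1}$$
Note that $\gamma\le\rho$.

Let $x(t)$ be the vector of estimates at time $t$. The *averaging time* $T(\varepsilon)$ is the infimum of the times $T$ such that, for all $t\ge T$ and all $x(0)$,
$$\mathbb P\big[\|x(t)-x_{ave}\mathbf 1\|_\infty>\varepsilon\|x(0)\|_\infty\big]\le\varepsilon .$$

Path Averaging instantly replaces the values on each launched route by their mean. Its speed is governed by $\gamma$ [1], [3], and we recall the lower bound. Let $x(0)$ minimize (1), with mean zero and $\|x(0)\|_\infty=1$. Then $\mathbb E\,x(t)=e^{-\gamma t}x(0)$ and $\|x(t)\|_\infty\le1$. Beyond the averaging time we have $e^{-\gamma t}\le\mathbb E\|x(t)\|_\infty\le2\varepsilon$. Hence
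$$T_{path}(\varepsilon)\ge\frac1\gamma\log\frac1{2\varepsilon}. \tag{2}$$

Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line.

## III. Balanced One-Way Averaging

### A. Description of the Algorithm

Node $i$ stores a pair $(s_i,\omega_i)$, initially $(x_i(0),1)$. Its estimate is $x_i=s_i/\omega_i$. A packet carries one such pair and is empty at launch. Fix $\beta=1/6$. When a packet *visits* a node with counter $h$, starting with $v_H$, the node performs three steps.

1. It moves the fraction $\beta$ of its pair into the packet.
2. It unloads the fraction $2/(h+1)$ of the packet's pair and adds it to its own.
3. If $h>1$, it forwards the rest with counter $h-1$.

The last node empties the packet. A route costs $H-1$ messages, half as many as in Path Averaging.

*Assumption 1:* $\gamma>0$, and the routes are *balanced*: for every node $v$,
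$$\sum_{R\ni v}\mu(R)\left(\frac{h_R(v)}{H_R+1}-\frac12\right)=0 .$$

The first condition says that the routes connect the network. The second says that each node lies, on average, halfway along its routes. It holds whenever each route has the same rate as its reversal. Averaging $\mu$ with its reversal does not change Path Averaging. Thus every Path Averaging scheme has a balanced counterpart, provided its routes can be launched from either end. Balance also holds for translation-invariant rates on a directed torus, where routes cannot be reversed.

### B. Diffusion Matrices

Of the content loaded at $v_h$, the fraction unloaded at $v_l$, for $l\le h$, is
$$A_{hl}=\frac2{l+1}\prod_{k=l+1}^h\frac{k-1}{k+1}=\frac{2l}{h(h+1)} .$$
Set $A_{hl}=0$ for $l>h$. Let $A_R$ be the $n\times n$ stochastic matrix that acts as $A$ on $R$ and as the identity elsewhere. A route executed alone multiplies the row vectors $s^T$ and $\omega^T$ by
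$$D_R=(1-\beta)I+\beta A_R .$$

*Lemma 3.1 (Balance):* The column sums of $A_R$ are at most 2. Under Assumption 1,
$$\sum_R\mu(R)\,\mathbf 1^T(A_R-I)=0. \tag{3}$$

*Proof:* The sum $\sum_{h=l}^HA_{hl}$ telescopes to $2-2l/(H+1)$. Subtracting 1 gives $-2\big(l/(H+1)-1/2\big)$. ■

The next lemma compares a one-way pass with full averaging. Its constants do not depend on route lengths.

*Lemma 3.2 (Comparison):* Under Assumption 1, for every $f\in\mathbb R^n$ and every median $M$ of its entries,
$$\sum_R\mu(R)\|A_Rf-f\|_2^2\ge\frac{\gamma}{25}\mathcal V(f), \tag{4}$$
$$\sum_R\mu(R)\|(A_Rf-f)_+\|_1\ge\frac{\gamma}{12}\|f-M\mathbf 1\|_1. \tag{5}$$

*Proof:* Fix $R$. Write $f_h=f(v_h)$, $a_h=\sum_lA_{hl}f_l$ and $\Delta_h=a_h-f_h$. For $h\ge2$ we have $(h+1)a_h=(h-1)a_{h-1}+2f_h$, so $a_{h-1}-a_h=2\Delta_h/(h-1)$. Therefore
$$f_h-a_H=-\Delta_h+2\sum_{k=h}^{H-1}\frac{\Delta_{k+1}}k .$$
The map $b\mapsto(\sum_{k\ge h}b_k/k)_h$ has norm at most 1 on $\ell^1$, by exchanging sums. It is the transpose of the running-mean operator, so its norm on $\ell^2$ is at most 2 by Hardy's inequality [15]. Thus
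$$\|f_R-a_H\mathbf 1\|_1\le3\|\Delta\|_1,\qquad \|f_R-a_H\mathbf 1\|_2\le5\|\Delta\|_2 .$$
The second bound and (1) give (4).

By (3), the left side of (5) equals $\frac12\sum_R\mu(R)\|A_Rf-f\|_1$. Let $S_r=\{v:f(v)>r\}$ and $k_r=|S_r\cap R|$. Decomposing into level sets,
$$3\|\Delta\|_1\ge\int\min(k_r,H-k_r)\,dr\ge\int\mathcal V\big((\mathbf 1_{S_r})_R\big)\,dr .$$
Now apply (1) and $\mathcal V(\mathbf 1_S)\ge\frac12\min(|S|,n-|S|)$. The left side of (5) is at least
$$\frac\gamma{12}\int\min(|S_r|,n-|S_r|)\,dr=\frac\gamma{12}\|f-M\mathbf 1\|_1 .\qquad ■$$

## IV. Convergence

In this section routes are executed instantly, hence one at a time, as in the analysis of Path Averaging.

*Theorem 4.1 (One way versus round trip):* Under Assumption 1, Balanced One-Way Averaging with instantaneous routes satisfies, for $0<\varepsilon<1$,
$$T(\varepsilon)\le\frac{1080}{\gamma}\log\frac n\varepsilon .$$
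In particular, $T(\varepsilon)\le3240\,T_{path}(\varepsilon)$ for $\varepsilon\le1/(2n)$.

Both algorithms use the same routes, so the comparison carries over to the expected number of messages. We have not optimized the constants.

Let $P(t)$ be the ordered product of the matrices $D_R$ launched up to time $t$, and let $P_{\cdot j}(t)$ be its $j$th column. Then
$$s_j(t)=\sum_ix_i(0)P_{ij}(t),\qquad\omega_j(t)=\sum_iP_{ij}(t). \tag{6}$$
We show that this column becomes flat (Lemma 4.1) and that its sum is rarely small (Lemma 4.2).

Both proofs reverse the order of the launches. This shows that $P_{\cdot j}(t)$ has the law of $F(t)$, where $F(0)=\mathbf 1_{\{j\}}$ and $F$ jumps to $D_RF$ at rate $\mu(R)$.

*Lemma 4.1:* Under Assumption 1, $\mathbb E\,\mathcal V(P_{\cdot j}(t))\le e^{-\gamma t/180}$.

*Proof:* For real numbers $y,y_1,\dots,y_h$ and $a=\sum_lA_{hl}y_l$, Jensen's inequality gives
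$$\big((1-\beta)y+\beta a\big)^2-y^2\le\beta\Big(\sum_lA_{hl}y_l^2-y^2\Big)-\beta(1-\beta)(a-y)^2. \tag{7}$$
Adding a constant to $f$ changes neither $\mathcal V(f)$ nor $\mathcal V(D_Rf)$, so let $f$ have mean zero. Sum (7) over the nodes of each route, and then over routes with rates $\mu(R)$. The first term on the right cancels by (3). Using $\mathcal V(D_Rf)\le\|D_Rf\|_2^2$ and (4), we get
$$\sum_R\mu(R)\big(\mathcal V(D_Rf)-\mathcal V(f)\big)\le-\frac5{36}\cdot\frac\gamma{25}\,\mathcal V(f).$$
Since $\mathcal V(F(0))\le1$, the lemma follows. ■

*Lemma 4.2 (Weights):* Under Assumption 1, $\mathbb E[1/\omega_j(t)]\le n$ for all $j$ and $t$.

*Proof:* For nonzero $f\ge0$, put $g=\sqrt f$ entrywise and $\Phi(f)=\|g\|_1^2$. Define $y_R$ by $\|A_Rg\|_1=(1+y_R)\|g\|_1$. By Lemma 3.1, $|y_R|\le1$ and $\sum_R\mu(R)y_R=0$.

Jensen's inequality, followed by the triangle inequality in $\mathbb R^2$, gives
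$$\sum_v\sqrt{(D_Rf)(v)}\ge\sum_v\sqrt{(1-\beta)g(v)^2+\beta(A_Rg)(v)^2}\ge\|g\|_1\sqrt{1-\beta+\beta(1+y_R)^2}.$$
Hence $\Phi(D_Rf)\ge\Phi(f)\,(1+y_R/3+y_R^2/6)$. For $|y|\le1$,
$$\Big(1+\frac y3+\frac{y^2}6\Big)\Big(1-\frac y3\Big)=1+\frac{y^2(1-y)}{18}\ge1 .$$
It follows that $1/\Phi(D_Rf)\le(1-y_R/3)/\Phi(f)$. So a random jump does not increase the expectation of $1/\Phi$, and $\mathbb E[1/\Phi(F(t))]\le1$. Finally, $\Phi(f)\le n\|f\|_1$ by Cauchy–Schwarz. ■

*Proof (Theorem 4.1):* Normalize $\|x(0)\|_\infty=1$. By (6),
$$|x_j(t)-x_{ave}|=\frac{\big|\sum_ix_i(0)\big(P_{ij}(t)-\omega_j(t)/n\big)\big|}{\omega_j(t)}\le\frac{\sqrt{n\,\mathcal V(P_{\cdot j}(t))}}{\omega_j(t)} .$$
Hölder's inequality and the two lemmas yield
$$\mathbb E|x_j(t)-x_{ave}|^{2/3}\le\big(ne^{-\gamma t/180}\big)^{1/3}n^{2/3}=ne^{-\gamma t/540}.$$
Some node therefore errs by more than $\varepsilon$ with probability at most $n^2\varepsilon^{-2/3}e^{-\gamma t/540}$. This is at most $\varepsilon$ once $t\ge1080\gamma^{-1}\log(n/\varepsilon)$. If $\varepsilon\le1/(2n)$, then $n/\varepsilon\le(2\varepsilon)^{-3}$, and (2) gives the comparison. ■

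## V. Crossing Routes

### A. Assumptions and Statement

We now let packets take time to travel, so that many are in flight together. A packet launched at time $u$ visits $v_h$ at time $u+\tau_h$, where
$$0=\tau_H\le\dots\le\tau_1\le L.$$
Nodes process each visit immediately and are never locked. Packets are not lost and do not delay one another.

*Assumption 2:* $\rho L\le1/2$, and one of the following holds.

- **(a) Fastest paths.** There is a function $d\ge0$ on ordered pairs of nodes, satisfying the triangle inequality, such that $\tau_l-\tau_h=d(v_h,v_l)$ for all $l<h$ on every route.
- **(b) Holding.** The schedule $(\tau_h)$ is drawn independently for each packet, from an arbitrary distribution that depends only on its route. What a node unloads in step 2 is added to its pair $L$ time units later.

The bound on $\rho L$ can always be met by slowing all clocks by a common factor. Case (a) covers shortest paths with fixed link delays. Case (b) covers arbitrary routes with bounded random delays, and needs only local timers.

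*Theorem 5.1 (Crossing routes):* There is a universal constant $C$ with the following property. Under Assumptions 1 and 2, for all $0<\varepsilon,\delta<1$ and all $x(0)$,
$$\mathbb P\big[\|x(T)-x_{ave}\mathbf 1\|_\infty>\varepsilon\|x(0)\|_\infty\big]\le\delta$$
whenever
$$T\ge\frac C\gamma\left(\log\frac1\varepsilon+\frac\rho\gamma\log\frac n\delta\right).$$

At fixed confidence, each further digit costs time $O(1/\gamma)$, as for Path Averaging with instantaneous round trips. If $\rho=O(\gamma)$, the whole bound of Theorem 4.1 is recovered up to a constant.

The proof of Section IV no longer applies. Two packets moving in opposite directions visit their common nodes in different orders, so the evolution is not a product of the matrices $D_R$. Lemma 5.1 supplies the independence that remains. Lemmas 5.2 and 5.3 use it to replace Lemma 4.1, and Lemma 5.4 replaces Lemma 4.2. Assumptions 1 and 2 are in force throughout.

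### B. Causality

Choose the time unit so that $\rho=1$, and hence $\gamma\le1$. Content unloaded at $v_l$ is *released* into the node's pair at time $u+\sigma_l$. Here $\sigma_l=\tau_l$ in case (a) and $\sigma_l=\tau_l+L$ in case (b). Thus
$$0\le\tau_h\le\sigma_l\le1\qquad(l\le h).$$
From now on $R$ includes its schedule, and $\sum_R\mu(R)$ includes the average over schedules.

We follow content by means of a random particle. A particle resting at a node *meets* each packet that visits the node. At a meeting with counter $h$, it boards with probability $\beta$. It is then released at $v_l$ with probability $A_{hl}$, and rests there.

Fix a node $j$ and a time $T\ge3$. Given the launches, let $P_{ij}$ be the probability that a particle started at $i$ at time 0 rests at $j$ at time $T$. By linearity, (6) holds at time $T$ with these coefficients.

Extend the launches to a Poisson process $\eta$ on the whole time axis. Almost surely, no two packets have simultaneous events. For $t\le T$, let $f(v,t)$ be the probability, given $\eta$, that a particle resting at $v$ just after time $t$ rests at $j$ at time $T$. Set $f=0$ for $t>T$.

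On $(-\infty,T]$, the function $f(v,\cdot)$ is right-continuous and constant between visits. When a packet $(R,u)$ visits $v_h$ at time $t=u+\tau_h\le T$,
$$f(v_h,t-)=f(v_h,t)+\beta\Delta_h(R,u), \tag{8}$$
where, for any potential packet $(R,u)$, we define
$$\Delta_h(R,u)=\sum_lA_{hl}f(v_l,u+\sigma_l)-f(v_h,u+\tau_h).$$

Packets launched before time 0 make no visit after time 1. A particle that is not resting at time $t$ is released by time $t+1$. Consequently, for every $t\in[1,T-1]$,
$$P_{ij}\text{ is a convex combination of values }f(v,u)\text{ with }u\in[t,t+1]. \tag{9}$$

*Lemma 5.1 (No second meeting):* Suppose a packet visits $v$ at time $t$. A particle resting at $v$ just after a time $t'\ge t$ cannot meet that packet later, whatever its boarding decisions. Hence $f(v,t')$ is unchanged when the packet is added to or removed from $\eta$.

*Proof:* The packet does not return to $v$. To rest at another node $w$, the particle must board at $v$ strictly after $t$. In case (a), it reaches $w$ strictly after $t+d(v,w)$, while any visit of the packet to $w$ occurs by that time. In case (b), it is released strictly after $t+L$, when the packet has made all its visits. ■

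We use this lemma with the Mecke formula [16, Ch. 4]. For a Poisson process $\eta$ of intensity $\nu$ and a measurable function $G\ge0$,
$$\mathbb E\sum_{p\in\eta}G(p,\eta\setminus\{p\})=\int\mathbb E\,G(p,\eta)\,\nu(dp).$$
The same holds for integrable $G$, and for sums over $N$-tuples of distinct points with $\nu^{\otimes N}$ in place of $\nu$. By Lemma 5.1, removing the visiting packet changes no term on the right of (8). Expected sums of these terms over visits can therefore be computed by integrating against the launch rates.

### C. Decay of the Error

Define
$$q_v(t)=\sum_{R,h:\,v_h=v}\mu(R)\,\mathbb E\,\Delta_h(R,t-\tau_h)^2,\qquad J(t)=\int_{-\infty}^t\sum_vq_v(u)\,du .$$
For a bounded random variable $\alpha$, write $U_v(u)=\mathbb E(f(v,u)-\alpha)^2$ and $U=\sum_vU_v$.

*Lemma 5.2:* If $t\le T$ and $\alpha$ depends only on launches after $t$, then
$$J(t)\le10\sup_{u\in[t,t+1]}U(u).$$

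*Proof:* Fix $t_0<t$. Sum the jumps of $(f(v,\cdot)-\alpha)^2$ over all visits in $(t_0,t]$. The visiting packets were launched by time $t$, so they do not affect $\alpha$. Equations (7) and (8) and the Mecke formula give
$$\begin{aligned}U(t_0)-U(t)\le{}&\beta\sum_R\mu(R)\sum_{l\le h}A_{hl}\int_{t_0}^t\big(U_{v_l}(u+\sigma_l-\tau_h)-U_{v_h}(u)\big)\,du\\&-\beta(1-\beta)\int_{t_0}^t\sum_vq_v(u)\,du .\end{aligned}$$
Since $0\le\sigma_l-\tau_h\le1$, the integral of the shifted term is at most $\int_{t_0}^tU_{v_l}+\int_t^{t+1}U_{v_l}$. The integrals of $U_{v_l}$ and $U_{v_h}$ over $[t_0,t]$ then cancel by (3). Column sums are at most 2 and $\rho=1$, so
$$\beta(1-\beta)\int_{t_0}^t\sum_vq_v(u)\,du\le U(t)+2\beta\int_t^{t+1}U(u)\,du .$$
Let $t_0\to-\infty$, and note that $(1+2\beta)/(\beta(1-\beta))<10$. ■

*Lemma 5.3:* $\mathbb E\big(s_j(T)-x_{ave}\omega_j(T)\big)^2\le Cn^2\gamma^{-1}e^{-c\gamma T}\|x(0)\|_\infty^2$.

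*Proof:* Lemma 5.2 with $\alpha=0$ gives $J(T)\le10$. Fix $t\le T-2$ and set
$$\varphi=f(\cdot,t+2),\qquad Q_v=\int_t^{t+2}q_v,\qquad Q=\sum_vQ_v=J(t+2)-J(t).$$

We first bound the variation of $f$ in time. For $u\in[t,t+2]$, let $X_v(u)=\mathbb E(f(v,u)-\varphi(v))^2$. By Lemma 5.1, a packet that visits $v$ by time $t+2$ does not affect $\varphi(v)$. Use (8), the Mecke formula, and the inequality $(y+\beta\Delta)^2-y^2\le y^2+2\beta^2\Delta^2$. They give
$$X_v(u)\le\int_u^{t+2}X_v(r)\,dr+2\beta^2Q_v .$$
By Gronwall's inequality,
$$X_v(u)\le2\beta^2e^2Q_v\le Q_v . \tag{10}$$

Next we bound the variation in space. For a potential packet $(R,u)$ with $u\in[t,t+1]$, put
$$z_l=\varphi(v_l)-f(v_l,u+\sigma_l),\qquad z'_h=\varphi(v_h)-f(v_h,u+\tau_h).$$
Then $A\varphi_R-\varphi_R=\Delta(R,u)+Az-z'$. Jensen's inequality and Lemma 3.1 give $\|Az\|_2^2\le2\|z\|_2^2$. Hence
$$\|A_R\varphi-\varphi\|_2^2\le3\|\Delta(R,u)\|_2^2+6\|z\|_2^2+3\|z'\|_2^2 .$$
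Take expectations, sum against $\mu(R)$, and integrate over $u\in[t,t+1]$. All the times involved lie in $[t,t+2]$. So the three terms contribute at most $3Q$, $6Q$ and $3Q$, the last two by (10). By (4), $\mathbb E\,\mathcal V(\varphi)\le300Q/\gamma$.

Now let $\alpha$ be the mean of the entries of $\varphi$. It depends only on launches after $t+1$. Using (10) again,
$$\sup_{u\in[t,t+2]}U(u)\le2\,\mathbb E\,\mathcal V(\varphi)+2Q\le CQ/\gamma . \tag{11}$$
Lemma 5.2 yields $J(t)\le C\gamma^{-1}(J(t+2)-J(t))$, that is, $J(t)\le J(t+2)/(1+c\gamma)$. Iterating, we obtain $J(3)\le Ce^{-c\gamma T}$.

Finally take $t=1$, so that $\alpha$ depends only on launches after time 2. Every value of $f(v,\cdot)$ on $[1,2]$ is taken at time 1 or at a visit. By (9), the Mecke formula and (11),
$$\mathbb E\max_i(P_{ij}-\alpha)^2\le U(1)+\int_1^2U(u)\,du\le C\gamma^{-1}e^{-c\gamma T}.$$
The lemma follows from the identity
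$$s_j(T)-x_{ave}\omega_j(T)=\sum_i(x_i(0)-x_{ave})(P_{ij}-\alpha).\qquad ■$$

### D. Lower Bound on the Weights

*Lemma 5.4:* For every integer $m\ge1$ with $T\ge2m+2$,
$$\mathbb P\big[\omega_j(T)<\beta^{50m}/8\big]\le Cn^2e^{-c\gamma m}.$$

*Proof:* We consider a *steered* particle, which knows $\eta$ and chooses when to board. Its release node is still drawn from $A$. We show that it can reach $j$ with probability at least $1/(4n)$, and then bound the cost of steering. The two growth phases below follow the usual pattern of rumor-spreading proofs, as in [17].

*Step 1: the steering rule.* For $1\le k\le m$, block $k$ is the interval $(T-2k,T-2k+2]$. A packet is *fresh* for a block if it is launched in the first half of that block. All its visits and releases then lie in the block. Put $g_0=\mathbf 1_{\{j\}}$ and
$$g_k(v)=\max\Big\{g_{k-1}(v),\ \max_{R\ni v\text{ fresh for block }k}(A_Rg_{k-1})(v)\Big\}. \tag{12}$$
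In each block, the particle boards the one packet that attains this maximum, or no packet if the first term attains it. Starting from $v$ at time $T-2k$, it rests at $j$ at time $T$ with probability $g_k(v)$. The fresh packets of different blocks are independent.

*Step 2: the gain in one block.* Condition on $g=g_{k-1}$. Write
$$Z=\|g\|_1,\quad G=\|g_k\|_1-Z,\quad b_R=\|(A_Rg-g)_+\|_1,\quad B=\sum_R\mu(R)b_R .$$
A given fresh packet through $v$ is the only one through $v$ with probability at least $1/e$. By the Mecke formula and (5), for any median $M$ of $g$,
$$\mathbb E\,G\ge\frac Be\ge\frac\gamma{12e}\|g-M\mathbf 1\|_1 . \tag{13}$$
By Lemma 3.1, $b_R\le2\sum_{v\in R}g(v)$, so $b_R\le2Z$ and $B\le2Z$. Since $0\le G\le\sum_{\text{fresh}}b_R$,
$$\mathbb E\,G^2\le\sum_R\mu(R)b_R^2+B^2\le4ZB\le4eZ\,\mathbb E\,G .$$
Cauchy–Schwarz gives $(\mathbb E\,G)^2\le\mathbb E[G/(Z+G)]\;\mathbb E[G(Z+G)]$, and hence
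$$\mathbb E\frac G{Z+G}\ge\frac{\mathbb E\,G}{(1+4e)Z}. \tag{14}$$

*Step 3: two growth phases.* The first phase lasts until $g\ge1/(2n)$ on a set $S$ of at least $n/2$ nodes. Before that, $M<1/(2n)$ and $Z\ge1$, so $\|g-M\mathbf 1\|_1\ge Z/2$. By (13) and (14), each block of this phase multiplies $1/Z$ by at most $1-c\gamma$ in conditional expectation. Initially $Z=1$, and always $Z\le n$. So the phase lasts more than $k$ blocks with probability at most $n(1-c\gamma)^k$.

At the end of the first phase, restart the recursion (12) from $\tilde g=\mathbf 1_S$. The recursion is monotone and homogeneous, so $g\ge\tilde g/(2n)$ from then on. The vector $\tilde g$ stays in $[0,1]^n$ and equals 1 on $S$, so 1 is a median. By (13), after $k$ further blocks,
$$\mathbb E\|\mathbf 1-\tilde g\|_1\le n(1-c\gamma)^k.$$
Allow $\lfloor m/2\rfloor$ blocks for each phase and apply Markov's inequality. This gives
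$$\mathbb P\big[\min_vg_m(v)<1/(4n)\big]\le Cne^{-c\gamma m}. \tag{15}$$

*Step 4: the cost of steering.* Let $t_0=T-2m-1$ and $N=50m$. Start the steered particle at $v$ at time $t_0$, and let it rest until time $T-2m$.

Consider all lists of $N$ meetings, in time order within $(t_0,T]$, that a particle starting from $v$ can have while boarding no unlisted packet. Each meeting is listed with its outcome. Staying has factor 1, and boarding with release at $v_l$ has factor $A_{hl}$. Let $\Xi_v$ be the sum, over these lists, of the products of their factors. Given $\eta$, the steered particle has at least $N$ meetings with probability at most $\Xi_v$.

By Lemma 5.1, the packets in a list are distinct, so the multivariate Mecke formula applies. Visits to any node have rate at most 1, and the factors at each meeting sum to 2. Integrating over the ordered meeting times,
$$\mathbb E\,\Xi_v\le\frac{2^N(2m+1)^N}{N!}\le\Big(\frac{6e}{50}\Big)^N\le e^{-N}.$$
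Thus $\Xi_v\le1/(8n)$ for all $v$, except with probability at most $8n^2e^{-N}$.

Suppose that this holds and that $\min_v g_m(v)\ge1/(4n)$. Then, from every $v$, the steered particle ends at $j$ after fewer than $N$ meetings with probability at least $1/(8n)$. The same is true from any starting time in $[t_0,t_0+1]$, because a later start only removes meetings.

The true particle makes each prescribed boarding decision with probability at least $\beta$. Hence $f(v,u)\ge\beta^N/(8n)$ for all $v$ and all $u\in[t_0,t_0+1]$. By (9) and (6), $\omega_j(T)\ge\beta^N/8$. Together with (15), this proves the lemma. ■

*Proof (Theorem 5.1):* Take $m=\lceil C_1\gamma^{-1}\log(n/\delta)\rceil$ with $C_1$ a large universal constant, and let $T\ge2m+2$. By Lemma 5.4, all weights at time $T$ are at least $\beta^{50m}/8$, except with probability $\delta/2$. By Lemma 5.3 and Markov's inequality, the probability in the theorem is at most
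$$\frac\delta2+Cn^3\gamma^{-1}\varepsilon^{-2}\beta^{-100m}e^{-c\gamma T}.$$
Both $\log(1/\gamma)$ and $\log(n/\delta)$ are $O(m)$. The second term is therefore at most $\delta/2$ when $T\ge C\gamma^{-1}(m+\log(1/\varepsilon))$. Restoring the time unit replaces $T$ by $\rho T$ and $\gamma$ by $\gamma/\rho$, which gives the stated bound. ■

## VI. Two Families of Networks

### A. Grids and Random Geometric Graphs

Suppose the nodes are divided into a $K\times K$ array of boxes, with $K\ge2$. Each box holds between $b$ and $3b$ nodes, for some $b\ge1$. Nodes in horizontally or vertically adjacent boxes are neighbors, and each hop takes one time unit.

The square grid is of this form, with $K=\sqrt n$. Consider also a random geometric graph on the unit square with radius $r=\sqrt{c_0\log n/n}$, and take $K=\lceil\sqrt5/r\rceil$. If $c_0$ is a large enough constant, Chernoff's bound shows that it is of this form with probability tending to 1. In both cases the diameter is $\Theta(K)$.

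Along each row and column of boxes, in each direction, launch routes at rate $\lambda=b/(8K)$. A route visits one uniformly random node in each of the $K$ boxes. To implement this, each node of the starting box $p$ uses a clock of rate $\lambda/|p|$, and each hop is chosen locally.

*Theorem 6.1:* On such a network, Balanced One-Way Averaging with these routes, and without holding, has averaging time $O(K\log(n/\varepsilon))$. The expected number of messages sent by that time is $O(n\log(n/\varepsilon))$.

*Proof:* The rates are invariant under reversal, so the routes are balanced. Assumption 2(a) holds with $d$ the $\ell^1$ distance between boxes, because $L=K-1$ and $\rho\le4\lambda/b=1/(2K)$.

To bound $\gamma$, let $F(p)$ and $w(p)$ be the mean and variance of $f$ at a uniform node of box $p$. For a random route $R$ along a line $\ell$ of boxes,
$$\mathbb E\,\mathcal V(f_R)=\mathcal V(F_\ell)+(1-1/K)\sum_{p\in\ell}w(p).$$
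Averaging over rows and averaging over columns are commuting orthogonal projections whose product is the global mean. Therefore $\sum_\ell\mathcal V(F_\ell)\ge\mathcal V(F)$. With $\bar F$ the mean of $F$, we obtain
$$\sum_R\mu(R)\mathcal V(f_R)\ge2\lambda\Big(\mathcal V(F)+\sum_pw(p)\Big)=2\lambda\sum_p\frac1{|p|}\sum_{v\in p}(f(v)-\bar F)^2\ge\frac{2\lambda}{3b}\mathcal V(f).$$
Thus $\gamma\ge1/(12K)$ and $\rho/\gamma\le6$. Theorem 5.1 with $\delta=\varepsilon$ gives the time bound. Messages are sent at mean rate at most $4K^2\lambda\le n/(2K)$, which gives the message bound. ■

For $\varepsilon<1/(2n)$, every input must be able to influence every estimate. Any algorithm then needs $\Omega(n)$ messages and time of the order of the diameter. On grids and random geometric graphs, both costs are thus within a factor $O(\log(n/\varepsilon))$ of optimal.

*Remark:* The same bounds hold for the routes of [3] on a torus grid of odd side $\sqrt n$. These join a uniformly random pair of nodes by a shortest path, going first horizontally or first vertically with equal probability. They are invariant under reversal and have at most $\sqrt n$ nodes. It is proved in [3] that their mean averaging matrix has spectral gap at least $c/\sqrt n$. At total launch rate $1/2$ we therefore have $\rho L\le1/2$, $\gamma\ge c/\sqrt n$ and $\rho/\gamma=O(1)$, and Theorem 5.1 applies.

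### B. A Slow Network for the Original Rule

In [5], a node loads its whole pair and keeps the fraction $1/h$ of the packet. The matrix $A_R^\circ$ of a route then has entries $1/h$ for $l\le h$. Its column sums are not affine in $l$, so reversing routes does not cancel the imbalance.

*Theorem 6.2:* For every $n=4k+1$ with $k\ge1$, there is a tree of maximum degree 4 with reversal-invariant routes of three nodes, each of rate 1, with the following property. With instantaneous routes, the original rule has $T(1/20)\ge(3/2)^k/5$, while Balanced One-Way Averaging has $T(1/20)=O(n^2\log n)$.

*Proof:* An arm is a path $u_0,\dots,u_k$ with a leaf $w_i$ attached to $u_i$ for each $0\le i<k$. Join two arms at $u_0$. Use the routes $(w_i,u_i,u_{i+1})$ and their reversals.

Let $E(f)$ be the sum of the squared differences of $f$ across the edges of the tree. Then $\sum_R\mathcal V(f_R)\ge\frac23E(f)$ and $\mathcal V(f)\le n^2E(f)$. So $\gamma\ge2/(3n^2)$, and Theorem 4.1 gives the upper bound.

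For the lower bound, let $\mathcal G=\sum_R(A_R^\circ-I)$. On one arm define
$$\psi(u_i)=1-(2/3)^i,\qquad\psi(w_i)=\tfrac12\big(\psi(u_i)+\psi(u_{i+1})\big),$$
and use the opposite values on the other arm. Put $d_i=\psi(u_{i+1})-\psi(u_i)=\frac13(2/3)^i$.

The two routes with index $i$ contribute to $\mathcal G\psi$ the amounts $0$ at $w_i$, $3d_i/4$ at $u_i$, and $-d_i/2$ at $u_{i+1}$. These contributions cancel at $u_1,\dots,u_{k-1}$, and the two arms cancel at $u_0$. Hence $\|\mathcal G\psi\|_\infty=\frac14(2/3)^k$.

Take $x(0)=\operatorname{sign}\psi$. Then $x_{ave}=0$ and $s(0)^T\psi\ge k\ge n/5$. The weights sum to $n$, so $\|s(t)\|_1\le n\|x(t)\|_\infty\le n$. Since $\frac d{dt}\mathbb E[s(t)^T\psi]=\mathbb E[s(t)^T\mathcal G\psi]$,
$$\mathbb E\|x(t)\|_\infty\ge\frac{\mathbb E[s(t)^T\psi]}n\ge\frac15-\frac t4\Big(\frac23\Big)^k .$$
For $t\le(3/2)^k/5$, this is at least $3/20$. Beyond $T(1/20)$, the same expectation is at most $2/20$. ■

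## VII. Conclusion

For balanced routes executed one at a time, and errors at most $1/(2n)$, the return trip of Path Averaging saves at most a universal constant factor. Under Assumption 2, routes can also overlap, at the price of a start-up time in the bound. On geometric networks this gives nearly optimal message cost and delay together. The splitting rule matters, since the original one can be exponentially slower.

Several questions remain open. We do not know whether the factor $\rho/\gamma$ in Theorem 5.1 is necessary, or whether holding can be dropped under random delays. The greedy routes simulated in [5] need not be balanced, and our theorems cover them only after symmetrization. Finally, our constants are too large to decide which of the two algorithms sends fewer messages on a given network.
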